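# Optimal nonnegative bases for the components of spatial point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the independent-component model for replicated point processes, each component is estimated by a convex combination of $q$ fixed densities. We determine, up to factors $q^{o(1)}$, the smallest worst-case error that any such basis can achieve over densities of Hölder smoothness $s$ on the unit cube, which may vanish. The uniform error is $q^{-s}$ on the line, $q^{-\min(s,8)/2}$ in the plane and $q^{-\min(s,6)/3}$ in space. The $L^2$ error in the plane is $q^{-\min(s,17/2)/2}$. As an application we bound from below the worst-case bias of every estimator that uses a nonrandom basis of this kind.

## 1 Introduction

Intensity functions are nonnegative, and the simplest way to keep an estimator nonnegative is to combine nonnegative basis functions with nonnegative coefficients. Gervini (2015) uses this device for the independent components of a replicated point process. His asymptotic theory assumes that the true components have this form exactly, but in his simulations the bias accounts for most of the error. The basis is arbitrary, and it is the only part of the method that distinguishes temporal from spatial data. We ask how small the bias can be made by choosing the best possible basis.

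For particular bases the sign constraint is known to be costly. De Boor and Daniel (1974) showed that splines with nonnegative B-spline coefficients may converge only at second order, whatever their degree. With $q$ tensor-product splines in dimension $d$ this is a uniform error of $q^{-2/d}$, against $q^{-s/d}$ without the constraint. Alizadeh et al. (2008), Papp and Alizadeh (2014) and Marteau-Ferey et al. (2020) use second-order cone or semidefinite constraints instead. These papers do not optimize over nonnegative bases, and related results in optimization point both ways. Ben-Tal and Nemirovski (2001) approximate a disc to accuracy $\epsilon$ with only $O(\log 1/\epsilon)$ linear inequalities, whereas Fawzi (2021) proves superpolynomial lower bounds for semidefinite cones of growing dimension at fixed accuracy.

We find the optimal exponent in dimensions one, two and three. In the uniform norm, second order can be raised to any order on the line, to order eight in the plane and to order six in space, and no further. We also settle the planar problem in $L^2$, the loss used by Gervini (2015). The spatial lower bounds hold already for quadratic polynomials. Most of the work lies in the matching bases, which must follow unknown, curved and possibly singular zero sets.

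The problem is formulated in Section 2. The rates are stated in Section 3 and applied to estimation in Section 4. Proofs of the rates are in the Supplementary Material, after the references.

## 2 Nonnegative bases for independent components

We observe $n$ independent replications of a Cox process on $B=[0,1]^d$ with intensity
$$\Lambda(t)=U_1\phi_1(t)+\cdots+U_p\phi_p(t), \tag{1}$$
where the scores $U_l$ are independent and nonnegative and the components $\phi_l$ are densities. A *basis* $\boldsymbol\beta$ is any list of $q$ densities on $B$, not depending on the data. After normalization, the parameter space of Gervini (2015) for each component is
$$\mathcal C(\boldsymbol\beta)=\Big\{\sum_{j=1}^q c_j\beta_j:\ c_j\ge0,\ \sum_{j=1}^q c_j=1\Big\}.$$

For $s>0$ let $\underline s$ be the largest integer strictly below $s$. Let $\|f\|_{C^s}$ be the maximum of the uniform norms of the derivatives of order at most $\underline s$ and the $(s-\underline s)$-Hölder constants of those of order $\underline s$. Fix $R_0\ge100$, and let $\Phi$ be the set of densities on $B$ with $\|\phi\|_{C^s}\le R_0$. No positive lower bound is imposed, since components are meant to be localized. The quantity of interest is
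$$E_r(q)=\inf_{\boldsymbol\beta}\ \sup_{\phi\in\Phi}\ \inf_{g\in\mathcal C(\boldsymbol\beta)}\|\phi-g\|_r,\qquad r\in\{2,\infty\}.$$

## 3 Asymptotics

In both theorems $q\ge2$, and the positive constants $c,C$ depend only on $d,s,R_0$ and $\eta$.

**Theorem 1.** *Let $s^*=\infty,8,6$ for $d=1,2,3$, respectively. For all $s>0$ and $\eta>0$,*
$$c\,q^{-\min(s,s^*)/d}\le E_\infty(q)\le C\,q^{-\min(s,s^*)/d+\eta}.$$

**Theorem 2.** *Let $d=2$ and $s^*=17/2$. For all $s>0$ and $\eta>0$,*
$$c\,q^{-\min(s,s^*)/2}(\log q)^{-1/4}\le E_2(q)\le C\,q^{-\min(s,s^*)/2+\eta}.$$

The lower bounds require no regularity of the basis. The upper bounds are attained by infinitely differentiable bases, so a roughness penalty is still defined.

The obstruction is the square of an affine function. A single nonnegative term, averaged over hyperplanes, can hardly distinguish points on a hyperplane from points close to it. This is the classical smoothing property of the Radon transform, which also underlies the high-low inequality used by Cohen et al. (2024).

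For the upper bounds we cover the zero set by thin tiles and let many tiles share the same basis functions. This puts unwanted copies of each local piece elsewhere in $B$. If the copies fall where the component is large, they can be absorbed. Sharing generators among separated pieces is an idea from the work of Shitov (2014) and Kwan et al. (2022) on polytopes, and we split a function near a nondegenerate zero as Fefferman and Phong (1978) do.

The tiles come from configurations of point–hyperplane pairs in which each hyperplane avoids the other points. Pohoata (2026) constructed planar configurations of optimal exponent from number fields. We need the further property that the separation grows with the squared distance between the pairs. We obtain it from a digit construction based on convexity, in the spirit of Behrend (1946).

## 4 Application: Choice of the basis dimension

**Corollary.** *Let $r,d,s^*$ be as in either theorem, and let $\eta>0$.*

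*(a) For every basis of size $q$ there is $\phi\in\Phi$ such that, in any model (1) with $\phi$ as a component and for any $n$, every estimator $\hat\phi$ with values in $\mathcal C(\boldsymbol\beta)$ satisfies*
$$\|\hat\phi-\phi\|_r\ge E_r(q)/2\quad\text{and}\quad\|\mathbb E\hat\phi-\phi\|_r\ge E_r(q)/2.$$

*(b) There is a smooth basis of size $q$ such that, for any estimator $\tilde\phi$ of a component $\phi\in\Phi$, a point $\hat\phi\in\mathcal C(\boldsymbol\beta)$ nearest to $\tilde\phi$ satisfies*
$$\|\hat\phi-\phi\|_r\le2\|\tilde\phi-\phi\|_r+Cq^{-\min(s,s^*)/d+\eta}.$$

Part (a) holds because $\mathcal C(\boldsymbol\beta)$ is closed and convex, and (b) is the triangle inequality.

Part (a) covers the penalized likelihood estimator with any smoothing parameter. For example, to make the approximation error $O(n^{-1/2})$ over $\Phi$, the least basis size is $n^{d/\{2\min(s,s^*)\}+o(1)}$. For planar components in $L^2$ this never falls below $n^{2/17+o(1)}$, however smooth they are. The same number is needed for nonnegative quadratics alone, which six functions represent exactly if signs are free.

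Our bases have large constants and are not proposed for practical use. We do not prove that penalized likelihood attains the bound in (b), and we do not determine the $L^2$ exponent in space.

## Supplementary Material

We write $m=d-1$ and $t=(x,y)\in\mathbb R^m\times\mathbb R$. Constants $c,C$ may change from line to line.

### S1 Lower bounds

**The linear bound.** This part is classical. Take $N\asymp q$, $N\ge2q$, disjointly supported translates $g_i$ of a smooth function with mean zero, width $cq^{-1/d}$ and height $cq^{-s/d}$. All functions $1+\sum\pm g_i$ lie in $\Phi$ if the height constant is small. With random signs, their mean squared distance from a $q$-dimensional space is at least $(N-q)\|g_1\|_2^2$. Hence $E_\infty(q)\ge E_2(q)\ge cq^{-s/d}$.

**Saturation in Theorem 1.** Let $m\in\{1,2\}$. For $\ell=(a,b)\in[0,1/8]^d$ put $z=y-b-a\cdot x$. Since $1/12\le\int_Bz^2\le1$, the density proportional to $z^2$ belongs to $\Phi$. It suffices to bound the error $e_\ell$ in any representation
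$$H(t,\ell)=\sum_{j=1}^qc_j(\ell)\beta_j(t)=z^2+e_\ell(t),\qquad c_j\ge0.$$
As $z^2$ is continuous in $\ell$, we may take the $c_j$ piecewise constant at an arbitrarily small cost.

For $\delta\le1/6$, let $\langle\cdot\rangle_0$ denote the uniform average over $\ell$, $x\in[0,1]^m$ and $z\in[0,\delta]$. Define $\langle\cdot\rangle_1$ likewise with $z\in[2\delta,3\delta]$. All the points involved lie in $B$. For complex functions $g(t),h(\ell)$ of modulus at most one,
$$|\langle gh\rangle_1-\langle gh\rangle_0|\le C\delta^{m/2}. \tag{2}$$
To see this, extend $g,h$ by zero, put $W=1_{[2,3]}-1_{[0,1]}$, and take Fourier transforms in $y$ and $b$. The difference equals
$$8^d\int\hat W(\delta\xi)\iint\hat g(x,-\xi)\,\hat h(a,\xi)\,e^{-2\pi i\xi a\cdot x}\,dx\,da\,d\xi .$$
The kernel $e^{-2\pi i\xi a\cdot x}$ has norm $|\xi|^{-m/2}$ on $L^2(\mathbb R^m)$. Also $|\hat W(\delta\xi)|\le C\min(1,|\delta\xi|)\le C|\delta\xi|^{m/2}$. Cauchy–Schwarz and Plancherel give (2).

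Let $\varphi(v)=\min(v,1/v)$, with $\varphi(0)=0$. With the convention $0^{i\xi}=0$,
$$\varphi(v)=\int v^{i\xi}\frac{d\xi}{\pi(1+\xi^2)}.$$
Put $\tau=10\delta^2$ and $\Gamma=\tau\sum_j\varphi(c_j\beta_j/\tau)$. Each $\varphi(c_j\beta_j/\tau)$ is an average of products as in (2), so
$$\langle\Gamma\rangle_1-\langle\Gamma\rangle_0\le Cq\delta^{2+m/2}.$$

Since the terms of $H$ are nonnegative, $0\le\Gamma\le H$, with $\Gamma=H$ wherever $H\le\tau$. For $z\in[0,\delta]$ this gives $\Gamma\le\delta^2+|e_\ell|$. For $z\in[2\delta,3\delta]$ it gives $\Gamma\ge3\delta^2-3|e_\ell|$, by considering separately $|e_\ell|\le\delta^2$ and $|e_\ell|>\delta^2$. Taking $\delta=cq^{-2/m}$ with $c$ small, we get
$$\langle|e_\ell|\rangle_0+3\langle|e_\ell|\rangle_1\ge\delta^2=c^2q^{-4/m}. \tag{3}$$
Since $4/m=s^*/d$, this proves the lower bound in Theorem 1.

**Saturation in Theorem 2.** Let $d=2$. Basis functions outside $L^2$ can be discarded. All the $e_\ell$ then lie in one space of dimension at most $N=q+6$. Let $v(t)$ be the vector of an orthonormal basis of this space, so that
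$$\int|v|^2\le N,\qquad\iint\{v(t)\cdot v(t')\}^2\le N.$$
Fix $z$ and put $t_x=(x,b+ax+z)$. With $\sigma(x)$ the sign of $e_\ell(t_x)$,
$$\Big(\int|e_\ell(t_x)|\,dx\Big)^2\le\|e_\ell\|_2^2\,\Big|\int\sigma(x)v(t_x)\,dx\Big|^2\le\|e_\ell\|_2^2\iint|v(t_x)\cdot v(t_{x'})|\,dx\,dx'.$$
The map from $(a,b)$ to the ordinates $(y,y')$ of $t_x,t_{x'}$ has Jacobian $|x-x'|$. The average over $\ell$ of the last double integral is therefore at most
$$64\iint_{|y-y'|\le|x-x'|}\frac{|v(t)\cdot v(t')|}{|x-x'|}\,dt\,dt'.$$
The region $|x-x'|\le\rho$ contributes at most $C\rho N$, because $2|v\cdot v'|\le|v|^2+|v'|^2$. The rest contributes at most $C\{N\log(1/\rho)\}^{1/2}$, by Cauchy–Schwarz. With $\rho=N^{-1/2}$, the left side of (3) is at most $C(q\log q)^{1/4}\sup_\ell\|e_\ell\|_2$. Thus $E_2(q)\ge cq^{-17/4}(\log q)^{-1/4}$. ∎

### S2 Separated flags

Let $m\in\{1,2\}$. A *flag* $\omega=(x,a,b)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ represents the point $(x,b)$ together with the hyperplane of slope $a$ through it. For two flags put
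$$\Delta(\omega,\omega')=b'-b-a\cdot(x'-x),\qquad\varrho(\omega,\omega')^2=|x-x'|^2+|a-a'|^2.$$

**Lemma 1.** *For every $\eta>0$ there are $c,C>0$ such that, for arbitrarily large integers $1/u$, there is a set of at least $u^{-m-2+\eta}$ flags of norm at most $C$ in which distinct flags satisfy $|\Delta|\ge c(\varrho^2+u^2)$.*

*Proof.* We choose an integer $D\ge3$, then a small $\theta>0$, then a large integer $N$. Put $\lambda=N^{-D-1}$ and $u=\lambda^J$. For $0\le j<J$ take digits
$$\xi_j=(\xi_{j1},\dots,\xi_{jD}),\qquad\xi_{ji}\in\mathbb Z^m\cap[0,\theta N]^m,\qquad\zeta_j\in N^2\mathbb Z\cap[0,\theta\lambda^{-2}].$$
There are at least $\theta^{mD+1}N^{(m+2)D}$ choices for each $j$. This exceeds $\lambda^{-m-2+\eta}$ if $D$ and then $N$ are large.

Define the linear maps $X(\xi_j)=\sum_i\xi_{ji}N^{iD}$ and $A(\xi_j)=\sum_i\xi_{ji}N^{-iD}$, and the flag
$$x=\sum_j\lambda^jX(\xi_j),\qquad a=\sum_j\lambda^jA(\xi_j),$$
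$$b=\sum_j\lambda^{2j}\big(\tfrac12|\xi_j|^2+\zeta_j\big)+\sum_{j<l}\lambda^{j+l}A(\xi_j)\cdot X(\xi_l).$$
These are bounded uniformly in $J$. For two digit strings, with $v_j=\xi_j'-\xi_j$,
$$\Delta=\sum_j\lambda^{2j}\Big(\frac{|\xi_j'|^2-|\xi_j|^2}2+\zeta_j'-\zeta_j\Big)+\sum_{j<l}\lambda^{j+l}A(v_j)\cdot X(\xi_l')-\sum_{j\ge l}\lambda^{j+l}A(\xi_j)\cdot X(v_l).$$
If all $v_j$ vanish, then $\varrho=0$ and the first differing $\zeta_j$ gives $|\Delta|\ge\lambda^{2j}(N^2-2\theta)\ge u^2$.

Otherwise let $v=v_{j_0}$ be the first nonzero difference. We compute $\lambda^{-2j_0}\Delta$ modulo $N^2$. The first sum contributes $(|\xi'_{j_0}|^2-|\xi_{j_0}|^2)/2+O_D(\theta)$.

The other two sums involve only $j,l\ge j_0$. They expand into scalar products of two integer vectors, with entries at most $\theta N$ in modulus, multiplied by $N^{-e}$, where
$$e=\mu(D+1)+(i-i')D,\qquad\mu=j+l-2j_0\ge0,\qquad|i-i'|\le D-1.$$
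If $|e|\le1$, then $\mu\le D-2$ and $\mu\equiv e\pmod D$. So $e=-1$ does not occur, and four cases remain.

- Terms with $e\le-2$ are multiples of $N^2$.
- Terms with $e=0$ have $\mu=0$ and $i=i'$. Their sum is $-\xi_{j_0}\cdot v$.
- Terms with $e=1$ have $\mu=1$, so each contains a digit of $v$. Their sum is at most $2\theta\|v\|_1\le2\theta|v|^2$ in modulus.
- For each $e\ge2$ there are at most $D^2(e+D+1)$ terms, each of modulus at most $m\theta^2N^{2-e}$. Their total is $O_D(\theta^2)$.

Hence
$$\lambda^{-2j_0}\Delta\equiv\{\tfrac12+O_D(\theta)\}|v|^2\pmod{N^2}.$$
Since $1\le|v|^2\le mD\theta^2N^2$, the right side lies in $[1/4,N^2/2]$ for small $\theta$. So $|\Delta|\ge\lambda^{2j_0}/4$, while $\varrho+u\le C\lambda^{j_0}$. In particular, distinct strings give distinct flags. ∎

A *grid flag* has $x\in u\mathbb Z^m\cap[0,1)^m$, $a\in u\mathbb Z^m$ and $b\in u^2\mathbb Z$, with $|a|\le3$ and $|b|\le4$.

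**Lemma 2.** *For every $\eta>0$ there is $c_0\in(0,1]$ with the following property. For every $L$ there are arbitrarily large integers $1/u$ such that the grid flags can be colored with at most $u^{-m-\eta}$ colors, and distinct flags of one color satisfy*
$$|\Delta|\ge c_0\varrho^2+Lu^2. \tag{4}$$

*Proof.* Take the set of Lemma 1 for $\eta/2$ and dilate it by $(x,a,b)\mapsto(Rx,Ra,R^2b)$. The resulting set $\Sigma$ satisfies $|\Delta|\ge c(\varrho^2+R^2u^2)$. So do its translates under
$$(x,a,b)\mapsto(x+x_1,\ a+a_1,\ b+b_1+a_1\cdot x),$$
since these maps preserve $\Delta$ and $\varrho$.

Call a flag $\sigma$ *close* to a grid flag $\omega$ if $\varrho(\omega,\sigma)\le u$ and $|\Delta(\omega,\sigma)|\le u^2$. If $\sigma,\sigma'$ are close to $\omega,\omega'$, then
$$\Delta(\sigma,\sigma')-\Delta(\omega,\omega')=(a_{\omega'}-a_\omega)\cdot(x_{\sigma'}-x_{\omega'})+(a_\omega-a_\sigma)\cdot(x_{\sigma'}-x_\sigma)+O(u^2),$$
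which is $O\{u\varrho(\sigma,\sigma')+u^2\}$. If $\sigma\ne\sigma'$ belong to one translate and $R$ is large, then $\omega,\omega'$ satisfy (4), with $c_0$ independent of $L$. In particular $\omega\ne\omega'$.

Draw $(x_1,a_1,b_1)$ uniformly from a large cube that does not depend on $u$. A given member of $\Sigma$ lands close to a given grid flag with probability at least $c_Ru^{2m+2}$. These events are disjoint for different members, so some member does with probability at least $c_Ru^{m+\eta/2}$. By the union bound, $C_Ru^{-m-\eta/2}\log(1/u)$ translates suffice to serve all grid flags.

Assign to each grid flag one translate and one close member of it. A member serves a bounded number of grid flags, which we number. Color each grid flag by its translate and its number. ∎

### S3 Approximation of shifted functions

Fix $d\le3$, an even integer $k\ge4$, an integer $S>k$, and
$$\gamma>\max\{d/k,\ (d-1)/4\},\qquad\nu=3/S.$$
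The *cost* of a family of functions on a set $E$, at accuracy $\epsilon$, is the least number of bounded nonnegative Borel functions whose nonnegative combinations approximate every member within $\epsilon$, uniformly on $E$. We call these functions generators.

A $C^S$ function is *$(M,\tau)$-smooth* if
$$|\partial^\alpha f|\le M\tau^{1-|\alpha|/k}\qquad(k\le|\alpha|\le S).$$
A family is *cheap* on $E$ if for every $M$ there is $C$ with the following property. For all $\epsilon,\tau\in(0,1]$, the functions $f+\tau$, with $f$ an $(M,\tau)$-smooth member, have cost at most $C\epsilon^{-\nu}\tau^{-\gamma}$.

Cheapness is preserved by finite unions of families or of sets, and by fixed invertible affine changes of variables. It is also preserved by fixed positive multiples, since smoothness persists when $\tau$ decreases and a constant generator restores the shift. For $h\le1$ and $j\le k$, the inequality $h^{|\alpha|}\le h^{j|\alpha|/k}$ gives
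$$f\text{ is }(M,\tau)\text{-smooth}\ \Longrightarrow\ h^{-j}f(t_0+h\,\cdot)\text{ is }(M,\tau h^{-j})\text{-smooth}. \tag{5}$$

Let $Q=[-1,1]^d$. Let $\mathcal H(M_0)$ consist of the nonnegative functions on $2Q$ whose weak derivatives of order at most $k$ are bounded by $M_0$. This set is compact in $C^{k-1}$, by which we mean uniform convergence of the derivatives up to order $k-1$.

**Proposition.** *Every $\mathcal H(M_0)$ is cheap on $Q$.*

We first treat functions bounded away from zero, and then functions that vanish quadratically on a hypersurface.

**Lemma 3.** *Let $E$ be a bounded Borel set and $\epsilon,\tau\in(0,1]$. Consider functions that are at least $c$ on $E$ and are sums of at most $M$ terms. Suppose each term is $C^S$ on a convex body containing $E$, with derivatives bounded by $M\tau^{-|\alpha|/k}$ for $1\le|\alpha|\le S$. Their cost is at most $C\epsilon^{-\nu}\tau^{-d/k}$, with $C$ independent of $\epsilon$ and $\tau$.*

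*Proof.* Partition $E$ by cubes of side $h=c'\epsilon^{1/S}\tau^{1/k}$, and fix a point $t_0$ in each piece. For small $c'$, the Taylor polynomial of degree $S-1$ at $t_0$ is accurate to $\epsilon$ on that piece. In the variable $\xi=(t-t_0)/h\in Q$ it is $f(t_0)+\sum_{\alpha\ne0}c_\alpha\xi^\alpha$, with $\sum|c_\alpha|\le c\le f(t_0)$. It is therefore a nonnegative combination of $1$ and the functions $1\pm\xi^\alpha$, restricted to the piece. ∎

For $d\in\{2,3\}$ let $T=[0,1)^m\times[-5,5]$. Let $\mathcal G$ consist of the functions $g$ on $T$ such that
$$\{y-\psi(x)\}^2\le g(x,y)\le2\{y-\psi(x)\}^2 \tag{6}$$
for some $C^2$ function $\psi$ with $|\psi(0)|\le1$, $|\nabla\psi(0)|\le1$ and $\|\nabla^2\psi\|\le\kappa\le1$. Then $|\psi|\le2+\sqrt2$, $|\nabla\psi|\le1+\sqrt2$ and $g\le162$.

**Lemma 4.** *If $\kappa$ is small enough, $\mathcal G$ is cheap on $T$.*

*Proof.* Apply Lemma 2 with $\eta=4\gamma-m$. We choose $\kappa$ small and $L$ large in terms of $c_0$, and then fix $u\le1/3$ and a coloring with at most $u^{-4\gamma}$ colors. A grid flag $\omega$ defines a map and a tile,
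$$A_\omega(x,y)=(x_\omega+ux,\ b_\omega+ua_\omega\cdot x+u^2y),\qquad T_\omega=A_\omega T.$$
If two tiles meet, their flags have $|\Delta|\le C(u\varrho+u^2)$. By (4), tiles of one color are disjoint.

*Active tiles.* Given $g$ and $\psi$, choose for each grid abscissa one *active* flag, with
$$|b_\omega-\psi(x_\omega)|\le u^2,\qquad|a_\omega-\nabla\psi(x_\omega)|\le u.$$
Write $z=|y-\psi(x)|$. The rescaled surface $u^{-2}\{\psi(x_\omega+ux)-b_\omega-ua_\omega\cdot x\}$ satisfies the conditions imposed on $\psi$. It follows that $z\le9u^2$ on active tiles, that these lie in $T$, and that $z\ge u^2$ outside them. Moreover $g_\omega=u^{-4}g\circ A_\omega$ belongs to $\mathcal G$.

*Copies.* Suppose $\tau\le u^4$. For each active $\omega$, place on every tile $T_{\omega'}$ of its color the function
$$u^4(g_\omega+\tau u^{-4})\circ A_{\omega'}^{-1}. \tag{7}$$
This is at most $163u^4$, and it equals $g+\tau$ when $\omega'=\omega$. At a point of $T\cap T_{\omega'}$, Taylor expansion of $\psi$ about $x_\omega$ gives
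$$y-\psi(x)=\Delta(\omega,\omega')+O(u^2+u\varrho+\kappa\varrho^2),$$
with $\varrho=\varrho(\omega,\omega')$ and an absolute implied constant. For $\omega'\ne\omega$, (4) then yields
$$z\ge\tfrac12(c_0\varrho^2+Lu^2). \tag{8}$$
So these extra copies miss all active tiles.

By (8), the extra copies covering a given point come from active flags whose abscissas lie in a ball of radius $(2z/c_0)^{1/2}$. As $m\le2$, there are at most $Cz/(c_0u^2)$ such flags, and each contributes at most one copy. Using (8) again, their sum is at most
$$Cu^2z/c_0\le2Cz^2/(c_0L)\le z^2/2 .$$
Thus $g+\tau$ is the sum of all the functions (7) and a remainder. The remainder vanishes on active tiles and is at least $u^4/2$ on the rest of $T$.

*Iteration.* Now let $\tau\le1$. Let $\mathcal G_0$ consist of the $(M,\tau)$-smooth members of $\mathcal G$, and let $\mathcal G_{i+1}$ consist of all $g_\omega$ with $g\in\mathcal G_i$ and $\omega$ active. Put $\tau_i=\tau u^{-4i}$.

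A composition of $i$ tile maps has linear part $(x,y)\mapsto(u^ix,\ u^ia\cdot x+u^{2i}y)$ with $|a|\le3/(1-u)$, so its norm is at most $8u^i$. As in (5), the members of $\mathcal G_i$ are $(M',\tau_i)$-smooth with $M'$ independent of $i$. Their derivatives of order below $k$ are uniformly bounded, by interpolation between orders $0$ and $k$.

Let $q_i$ be the cost of $\mathcal G_i+\tau_i$ at accuracy $\epsilon$, and suppose $\tau_i\le u^4$. For each color and each generator $\beta$ at level $i+1$, use the single generator
$$\sum_{\omega'\text{ of that color}}1_{T_{\omega'}}\,\beta\circ A_{\omega'}^{-1}.$$
There are $u^{-m}$ active flags, so these generators approximate the sum of the functions (7) within $u^{4-m}\epsilon\le\epsilon/2$. The tiles cut $T$ into finitely many fixed sets. On each of them the remainder is zero or satisfies the hypotheses of Lemma 3. Therefore
$$q_i\le u^{-4\gamma}q_{i+1}+C\epsilon^{-\nu}\tau_i^{-d/k}.$$
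At the first level with $\tau_i>u^4$, Lemma 3 applies directly. Summing up to that level,
$$q_0\le C\epsilon^{-\nu}\tau^{-\gamma}\sum_i\tau_i^{\gamma-d/k}\le C\epsilon^{-\nu}\tau^{-\gamma}.\qquad∎$$

*Proof of the Proposition.* We use induction on $d$, and within it induction on the order of vanishing. For even $j<k$ consider the following statement, for all $M_0$.

**(P$_j$)** *If $f_0\in\mathcal H(M_0)$ vanishes to order exactly $j$ at $t_0\in Q$, then some $C^{k-1}$-neighborhood of $f_0$ in $\mathcal H(M_0)$ is cheap on a neighborhood of $t_0$.*

A nonnegative function cannot vanish to odd order at an interior point. Hence, for even $j\le k$, the statements (P$_0$), …, (P$_{j-2}$) imply that
$$\Big\{f\in\mathcal H(M_0):\ \max_{|\alpha|<j}|\partial^\alpha f|\ge c\text{ on }I\Big\}\text{ is cheap on }I \tag{9}$$
for every closed cube $I\subset Q$ and every $c>0$. This uses the compactness of $I$ and then that of the family. Statement (P$_0$) follows from Lemma 3.

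*Order two, $d\ge2$.* Translate, rotate, dilate and multiply by a constant. We may then assume that every $f$ in the neighborhood is as close as we wish on $[-9,9]^d$, with its first three derivatives, to a diagonal quadratic form with last term $3y^2/2$. Then $2\le f_{yy}\le4$, and $f(x,\cdot)$ has a unique minimizer $\psi(x)$, which is small together with its first two derivatives. Put
$$F(x)=f(x,\psi(x))\ge0,\qquad g=f-F.$$
The function $g$ satisfies (6).

We have $\nabla F=f_x$ and $\nabla\psi=-f_{xy}/f_{yy}$, evaluated at $(x,\psi(x))$. By induction, a derivative of $F$ of order $l\ge2$ is a linear combination of products $\prod_i\partial^{\alpha_i}f$ divided by powers of $f_{yy}$, where $|\alpha_i|\ge2$ and $\sum(|\alpha_i|-2)=l-2$. This implies $\sum(|\alpha_i|-k)_+\le(l-k)_+$. So if $f$ is $(M,\tau)$-smooth, then $F$ and $g$ are $(M',\tau/2)$-smooth, with bounded derivatives up to order $k$.

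Now write $f+\tau=(F+\tau/2)+(g+\tau/2)$. Apply the Proposition in dimension $d-1$ to $F$, and Lemma 4 to $g$ on the translate of $T$ centered at the origin. This proves (P$_2$).

*Higher orders.* Let $j\le k$ be even, with $j\ge4$, or $j\ge2$ if $d=1$. Assume (9) for this $j$. Let $\mathcal K_j$ consist of the nonnegative $f$ on $2Q$ such that:

- the derivatives of orders $j,\dots,k$ are bounded by a given $M_1$;
- at some point of $Q$, all derivatives of order below $j$ are at most $1$ in modulus;
- if $j<k$, then $\partial_y^jf\ge j!$ everywhere.

This family lies in some $\mathcal H(M_0)$. We show that it is cheap on $Q$.

Partition $Q$ into $h^{-d}$ cells $I=t_I+hQ$, with $h\le1/2$. Call $I$ *flat* if it has a point where all derivatives of order below $j$ are at most $h^j$ in modulus. For a flat cell, $f_I=h^{-j}f(t_I+h\,\cdot)$ is again in $\mathcal K_j$, so $|\partial^\alpha f|\le M_0h^{j-|\alpha|}$ on $I$ for $|\alpha|<j$.

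If $j=k$, give each cell its own color. If $j<k$, color a cell by its column in the $y$ direction and by its position in that column modulo an integer $L$. Suppose in this case that $(x,y_0)$ lies in a flat cell and $|y-y_0|\ge2Lh$. Taylor's formula gives
$$f(x,y)\ge|y-y_0|^j-M_0\sum_{i<j}h^{j-i}|y-y_0|^i\ge(M_0+2)h^j, \tag{10}$$
for $L$ large and independent of $h$. So in both cases each color has at most one flat cell. The number of colors is $K=h^{-d}$ or $K\le Lh^{1-d}$, respectively. By the choice of $\gamma$, we can fix $h$ with $Kh^{j\gamma}<1$.

Let $q(\tau)$ be the cost at accuracy $\epsilon$ of the functions $f+\tau$, with $f$ an $(M,\tau)$-smooth member of $\mathcal K_j$. For $\tau>h^j$, Lemma 3 gives $q(\tau)\le C\epsilon^{-\nu}$.

For $\tau\le h^j$, copy $f+\tau$ by translation from each flat cell to all cells of its color. By (5), $Kq(\tau h^{-j})$ shared generators approximate the result within $h^j\epsilon$. The remainder is zero on flat cells. On the other cells of their colors it is at least $h^j$, by (10), and Lemma 3 applies. On all remaining cells it is $f+\tau$, and (9) applies. Hence
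$$q(\tau)\le Kq(\tau h^{-j})+C\epsilon^{-\nu}\tau^{-\gamma}.$$
Since $Kh^{j\gamma}<1$, iteration shows that $\mathcal K_j$ is cheap.

For $j<k$ this proves (P$_j$). Indeed, the leading form of $f_0$ at $t_0$ is positive in some direction, so a translation, rotation, dilation and scalar multiple carry a neighborhood of $f_0$ into some $\mathcal K_j$. For $j=k$ it proves the Proposition, because $M_0^{-1}\mathcal H(M_0)\subset\mathcal K_k$ with $M_1=1$. ∎

### S4 Upper bounds

**Reductions.** Substitute $t_i=\{1+\sin(\pi v_i/2)\}/2$. This turns $\phi\in\Phi$ into a nonnegative function $f$ on $\mathbb R^d$ with bounded $C^s$ norm. The map is a homeomorphism from $Q$ to $B$ with bounded Jacobian, so error bounds on $Q$ transfer to $B$ in both norms.

Next, convolve the generators over $B$ with a Gaussian kernel, and divide by the same convolution of $1$. This operator is positive, is bounded on $L^2$ and $L^\infty$ uniformly for small bandwidths, and tends to the identity uniformly on $\Phi$. So the generators may be taken smooth. Finally, normalizing generators and approximants to integrate to one changes small errors by a bounded factor. It therefore suffices to approximate $f$ on $Q$ by nonnegative combinations.

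For $w\le1/2$, convolve $f$ with a smooth kernel supported within distance $w$, with integral one and vanishing moments of orders $1,\dots,\underline s$. After adding a multiple of $w^s$ we obtain $f_w$ with
$$f\le f_w\le f+Cw^s,\qquad|\partial^\alpha f_w|\le Cw^{-(|\alpha|-s)_+}\quad(|\alpha|\le S). \tag{11}$$

**Upper bound in Theorem 1.** For $d=2,3$ take $k=s^*$, so that $d/k=(d-1)/4$, and assume without loss that $s\le k$. For $d=1$ take any even $k\ge\max(s,4)$. In each case $\gamma$ can be arbitrarily close to $d/k$, and $\nu$ arbitrarily small.

By (11), $w^{k-s}f_w$ lies in a fixed $\mathcal H(M_0)$ and is $(M,w^k)$-smooth. The Proposition with $\epsilon=\tau=w^k$ approximates $f_w+w^s$ within $w^s$, using $Cw^{-k(\gamma+\nu)}$ generators. Since $k(\gamma+\nu)$ is arbitrarily close to $d$, the bound follows. ∎

**Upper bound in Theorem 2.** By Theorem 1 we may assume $8<s\le17/2$. Take $d=2$ and $k=8$. We will confine the shift $w^8$ to a set of area about $w$.

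*Step 1: small sublevel sets.* Fix a closed square $I\subset Q$. Consider nonnegative $f$ on $3Q$ with bounded $C^s$ norm and
$$\max_{|\alpha|\le8}|\partial^\alpha f|\ge c\quad\text{on }I. \tag{12}$$
We claim that $Z=\{t\in I:f(t)\le w^8\}$ is covered by $Cw^{-1}\log(1/w)$ discs of radius $w$.

The family is compact for uniform convergence of the derivatives up to order $8$. So it suffices to treat small $w$, functions $f$ near some $f_0$, and points near some $t_0$. Let $j\le8$ be the order of vanishing of $f_0$ at $t_0$. If $j=0$ there is nothing to cover. Otherwise rotate the axes so that $\partial_x^jf$ and $\partial_y^jf$ are both bounded below by a positive constant on a square $V$ centered at $t_0$. Then $f$ has at most $j$ monotone pieces on each axis-parallel segment of $V$, and so
$$\int_V|\nabla\log(f+w^8)|\le C\log(1/w). \tag{13}$$

Let $t\in Z$ be near $t_0$. Let $P$ be the Taylor polynomial of $f$ of degree $8$ at $t$, and let $A$ be the maximum of $|P|$ on the disc of radius $Rw$ about $t$. By (12), $A\ge c'(Rw)^8$. Fix $R$ so that $A\ge100w^8$. Since $s>8$, we have $|f-P|\le A/100$ on the disc for small $w$. Also $|\nabla P|\le CA/(Rw)$ there.

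Thus $f+w^8\le A/10$ on one subset of the disc and $f\ge A/2$ on another, both of area at least $cw^2$. By Poincaré's inequality the disc contributes at least $cw$ to (13). Taking a maximal disjoint family of such discs proves the claim.

*Step 2: a localized shift.* For $f$ as in Step 1, choose a smooth $\chi$ with $0\le\chi\le1$ and $|\partial^\alpha\chi|\le Cw^{-|\alpha|}$ for $|\alpha|\le S$. Let it vanish on $Z\cup I^c$ and equal one at distance $w$ or more from that set. By (11), $f_w-w^8\chi$ is nonnegative, lies in a fixed $\mathcal H(M_0)$, and is $(M,w^8)$-smooth.

The Proposition with $\tau=w^8$ and $\epsilon=w^9$ approximates $f_w+w^8(1-\chi)$ using $Cw^{-8\gamma-9\nu}$ generators, which do not depend on $f$. By Step 1, the resulting $L^2(I)$ error for $f$ is at most
$$Cw^s+Cw^8\{w\log(1/w)\}^{1/2}\le Cw^s\{\log(1/w)\}^{1/2}.$$
Hence, for any $\eta>0$, $C\epsilon^{-2/s-\eta}$ generators give $L^2(I)$ accuracy $\epsilon$ under (12).

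*Step 3: removal of (12).* Let $\mathcal K$ consist of the nonnegative $f$ on $3Q$ whose eighth derivatives have $(s-8)$-Hölder constant at most $1$, and whose derivatives of order at most $8$ are bounded by $1$ at some point of $Q$. This family has bounded $C^s$ norm and contains a fixed multiple of each function to be approximated. Let $q(\epsilon)$ be the number of generators it needs for root mean square error $\epsilon$ on $Q$.

Split $Q$ into four equal squares $I$, with centers $t_I$. If (12) fails on $I$ with $c=2^{-s}$, then $2^sf(t_I+\cdot/2)$ belongs to $\mathcal K$. Otherwise Step 2 applies. Providing generators for both cases on each square gives
$$q(\epsilon)\le4q(2^s\epsilon)+C\epsilon^{-2/s-\eta},$$
and $q(\epsilon)=0$ for large $\epsilon$. Since $4\cdot2^{-2-s\eta}<1$, iteration yields $q(\epsilon)\le C\epsilon^{-2/s-\eta}$. As $\eta$ is arbitrary, Theorem 2 follows. ∎
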